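\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Na}{{N_{\rm a}}}
\newcommand{\No}{{N_{\rm o}}}
\newcommand{\Zz}{\boldsymbol{Z}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{Opinion Formation as a Bifurcation:\\ A Short Proof via Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the opinion formation theorem of
Bizyaeva, Franci, and Leonard. The theorem concerns identical agents without
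inputs, on a network whose leading eigenvalue is real and yields a positive
attention threshold. When this eigenvalue is simple, branches of opinionated
equilibria emerge at the threshold. Our proof rests on one observation: at an
equilibrium, the difference between the group's opinions on two options is
zero or an eigenvector of an averaged Jacobian. The implicit function theorem
then gives one curve of equilibria for each division of the options into two
sets. If an explicit coefficient is nonzero, Rolle's theorem shows that there
are no other opinionated equilibria near the bifurcation. For the non-odd
saturations of the original model, we verify this condition for generic
coupling weights. No equivariant bifurcation theory, Lyapunov--Schmidt
reduction, or center manifold is used.
\end{abstract}

\section{Introduction}

A group can reach a decision even when nothing favors one option over
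another. In the nonlinear opinion dynamics of Bizyaeva, Franci, and Leonard
\cite{BFL}, this happens when attention crosses a threshold and the neutral
state loses stability. Their main result \cite[Theorem~IV.1]{BFL} computes the
threshold from the leading eigenvalue of the network. For a simple leading
eigenvalue, it also asserts that each bifurcating branch is generically tangent
to a product of the leading eigenvector and a vector of preferences over the
options.

The difficulty is that, with $\No$ options, the critical kernel has dimension
$\No-1$. This raises two questions. Why do branches exist? And why do
\emph{all} branches have the stated form?

The known answers come from symmetry. The proof in \cite{BFL} computes the
Jacobian and then invokes the Equivariant Branching Lemma
\cite{Cicogna,Vanderbauwhede}, \cite[Section~1.4]{GS}. That lemma produces
branches along axes of symmetry and does not exclude others. The generic
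absence of other branches, for the standard representation of the symmetric
group, is a theorem of Field and Richardson \cite[\S16]{FR}; see \cite{AF} for
a recent account. To apply it, one reduces the equations to the kernel and
checks that the reduced equations are nondegenerate. Later analyses of related
opinion models also proceed by reduction, on a synchrony subspace \cite{FGSBL}
or at a simple eigenvalue of the Jacobian \cite{BFL2,TB}.

We work with the unreduced equations. The options interact only through their
mean, so an equilibrium is a list of points in one level set of a map on the
agent space. A \emph{chord}, that is, a difference of two such points, solves
an eigenvalue problem. The eigenvalue in this problem is simple for every
$\No$, and both questions are answered by perturbing it.

The ingredients are classical. Writing a difference with an averaged Jacobian
is Hadamard's lemma, and the perturbation of a simple eigenvalue is textbook
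material \cite[Chapter~II]{Kato}. Dividing out the trivial solution before
using the implicit function theorem is the device behind \cite{CR} and the
Equivariant Branching Lemma. Bounding the number of clusters by the number of
roots of a common equation is familiar from polynomial normal forms with
permutation symmetry \cite[Section~2.7]{GS}, \cite{FHKK}. The branching pattern
we find is that of \cite{FR}, and the stability calculation is that of
\cite{BFL}. What we add is the chord argument.

Under the hypotheses of \cite[Theorem~IV.1]{BFL}, with a simple leading
eigenvalue, our contributions are as follows.

1) We construct $2^{\No-1}-1$ curves of equilibria from a fixed-point equation
whose linearization is the identity.

2) We show, with one use of Rolle's theorem, that these curves contain all
opinionated equilibria near the bifurcation, provided that $\No=2$ or an
explicit number $\kappa$ is nonzero.

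3) We prove that $\kappa\neq0$ for generic coupling weights when the
saturations have nonzero second derivative at the origin, as they do in
\cite{BFL}.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:model} recalls the
model and proves the chord lemma. Section~\ref{sec:main} states and discusses
the theorem, and Section~\ref{sec:final} concludes. The theorem is proved in
the Appendix.

\section{Notation}\label{sec:notation}

There are $\Na\geq1$ agents and $\No\geq2$ options. We write $\Id$ for the
identity matrix, $\one\in\R^\No$ for the vector of ones, $P_0$ for the
orthogonal projection onto $\one^\perp$, and $\R\{\bv\}$ for the span of $\bv$.
Scalar functions act on vectors entrywise. \emph{Simple} means algebraically
simple.

A state is an $\Na\times\No$ array $\Zz=(z_{ij})$ whose rows $\Zz_i$ lie in
$\one^\perp$, and $V$ is the space of states. The \emph{columns} of $\Zz$ are
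$\bx_1,\dots,\bx_\No\in\R^\Na$, so $\sum_j\bx_j=0$. The array $\by\otimes\bc$
has entries $y_ic_j$.

Let $\mathcal Q$ be the family of the $2^{\No-1}-1$ proper subsets of
$\{1,\dots,\No\}$ that contain $1$. For $Q\in\mathcal Q$ put
$\theta_Q=|Q|/\No$. Let $\bc_Q\in\one^\perp$ have entries $1-\theta_Q$ on $Q$
and $-\theta_Q$ off $Q$.

\section{Multi-option Opinion Dynamics and Chords}\label{sec:model}

\subsection{The Model}

For identical agents without inputs, the model of \cite{BFL} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot\Zz_i&=P_0\boldsymbol F_i(\Zz),\\
F_{ij}(\Zz)&=-dz_{ij}
 +uS_1\Big(\alpha z_{ij}+\sum_{k\neq i}\gamma_{ik}z_{kj}\Big)\nonumber\\
&\quad+u\sum_{l\neq j}S_2\Big(\beta z_{il}+\sum_{k\neq i}\delta_{ik}z_{kl}\Big).
\end{align}
\end{subequations}
Here $d>0$ is the resistance and $u>0$ is the attention. The real
\emph{weights} are $\alpha$, $\beta$, and the matrices $\Gamma=[\gamma_{ik}]$,
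$\Delta=[\delta_{ik}]$, which have zero diagonal. The saturations $S_1,S_2$ are
of class $C^2$, with $S_q(0)=0$ and $S_q'(0)=1$. We put $\sigma_q=S_q''(0)$.
In \cite{BFL} the saturations are also bounded and satisfy $\sigma_q\neq0$ and
$S_q'''(0)\neq0$.

Set $A_1=\alpha\Id+\Gamma$ and $A_2=\beta\Id+\Delta$, and define
\[
g(\bx)=S_1(A_1\bx)-S_2(A_2\bx),\qquad M=Dg(0)=A_1-A_2 .
\]
In \eqref{eq:model}, write the sum over $l\neq j$ as the sum over all $l$ minus
the $j$th term. The full sum does not depend on $j$, so $P_0$ removes it. Hence
\begin{equation}\label{eq:columns}
\dot\bx_j=-d\bx_j+u\Big(g(\bx_j)-\frac1\No\sum_l g(\bx_l)\Big).
\end{equation}
Put $\mu=d/u$. Since the columns sum to zero, $\Zz\in V$ is an equilibrium if
and only if $g(\bx_j)-\mu\bx_j$ is independent of $j$, that is,
\begin{equation}\label{eq:equil}
g(\bx_j)-g(\bx_l)=\mu(\bx_j-\bx_l)\quad\text{for all }j,l.
\end{equation}

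\subsection{Chords Are Eigenvectors}

Let $\mu^*>0$ be a simple eigenvalue of $M$. Let $\bv$ and $\bw$ be right and
left eigenvectors for $\mu^*$, with $\|\bv\|=1$ and $\bw^\top\bv=1$.

\begin{lemma}[Chords]\label{lem:chord}
There are $\varepsilon\in(0,\mu^*)$, a ball $U\subset\R^\Na$ centered at $0$,
and $C^1$ maps $\Lambda:U\times U\to\R$ and $\br:U\times U\to\R^\Na$, with
$\Lambda(0,0)=\mu^*$, $\br(0,0)=\bv$, and $\bw^\top\br=1$, such that the
following hold.

\noindent A. For distinct $\bx,\bx'\in U$ and $|\mu-\mu^*|<\varepsilon$, we
have $g(\bx)-g(\bx')=\mu(\bx-\bx')$ if and only if
\[
\mu=\Lambda(\bx,\bx')\quad\text{and}\quad\bx-\bx'\in\R\{\br(\bx,\bx')\}.
\]

\noindent B. $D\Lambda(0,0)(\bp,\bp')=\frac12\bw^\top D^2g(0)[\bp+\bp',\bv]$.
\end{lemma}

\begin{proof}
The matrix
\[
K(\bx,\bx')=\int_0^1Dg\big(t\bx+(1-t)\bx'\big)\,dt
\]
is $C^1$ in $(\bx,\bx')$, equals $M$ at $(0,0)$, and satisfies
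\[
g(\bx)-g(\bx')=K(\bx,\bx')(\bx-\bx').
\]
A simple eigenvalue and its eigenvector depend smoothly on the
matrix.\footnote{The implicit function theorem for $\det(K-\mu\Id)=0$ gives a
unique root $\Lambda$ near $\mu^*$, smooth in $K$. The matrix
$R=K-\Lambda\Id+\bv\bw^\top$ is invertible at $K=M$, hence nearby. Every
eigenvector $\bp$ for $\Lambda$ satisfies $\bp=(\bw^\top\bp)R^{-1}\bv$, so
$\br=R^{-1}\bv$.}
So for small $\varepsilon$ and $U$, the matrix $K$ has exactly one real
eigenvalue $\Lambda$ within $\varepsilon$ of $\mu^*$. Its eigenspace is a line
$\R\{\br\}$ with $\bw^\top\br=1$, and $\Lambda,\br$ are $C^1$. This proves~A.

Multiplying $K\br=\Lambda\br$ by $\bw^\top$ gives
\begin{equation}\label{eq:Lambda}
\Lambda-\mu^*=\bw^\top(K-M)\br .
\end{equation}
To first order, $K-M$ equals $\frac12D^2g(0)[\bx+\bx',\,\cdot\,]$. This
proves~B.
\end{proof}

\section{Opinion Formation}\label{sec:main}

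\subsection{Opinions Form along Two-valued Patterns}

A \emph{bifurcation branch} at $u^*$ is a continuous path of equilibria
$(\Zz(\tau),u(\tau))$, $0\leq\tau<1$, that starts at $(0,u^*)$ and has
$\Zz(\tau)\neq0$ for $\tau>0$. It is \emph{tangent} to a line $L\subset V$
through $0$ if $\operatorname{dist}(\Zz(\tau),L)=o(\|\Zz(\tau)\|)$ as
$\tau\to0$.

The next theorem contains \cite[Theorem~IV.1]{BFL}, and it spells out the
genericity condition left implicit there. Its proof is in the Appendix.

\begin{theorem}[Threshold and Branches]\label{thm:main}
Consider \eqref{eq:model}. Suppose that $\Gamma-\Delta$ has a real eigenvalue
$\lambda$, that every eigenvalue different from $\lambda$ has smaller real
part, and that $\mu^*=\alpha-\beta+\lambda>0$. Let $u^*=d/\mu^*$, and let $J$
be the Jacobian on $V$ at $\Zz=0$.

\noindent A. \textbf{Threshold.} The equilibrium $\Zz=0$ is locally
exponentially stable for $0<u<u^*$ and unstable for $u>u^*$.

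In B--D suppose also that $\lambda$ is simple. Let $\bv,\bw$ be its right and
left eigenvectors, with $\|\bv\|=1$ and $\bw^\top\bv=1$, and put
\begin{align}\label{eq:kappa}
\kappa&=\bw^\top D^2g(0)[\bv,\bv]\nonumber\\
&=\sum_iw_i\big(\sigma_1(A_1\bv)_i^2-\sigma_2(A_2\bv)_i^2\big).
\end{align}

\noindent B. \textbf{Bifurcation.} At $u=u^*$ we have
$\ker J=\R\{\bv\}\otimes\one^\perp$. Any line tangent to a bifurcation branch
is $\R\{\bv\otimes\bc\}$ for some $\bc\in\one^\perp$. For each
$Q\in\mathcal Q$ there is a $C^1$ curve of equilibria, defined for small $|s|$,
\begin{equation}\label{eq:curves}
\Zz=\by_Q(s)\otimes\bc_Q,\qquad u=u_Q(s),
\end{equation}
with $\by_Q(s)=s\bv+o(s)$ and $u_Q(0)=u^*$.

\noindent C. \textbf{All branches.} Suppose $\kappa\neq0$ or $\No=2$. Then
every equilibrium $(\Zz,u)$ near $(0,u^*)$ with $\Zz\neq0$ lies on exactly one
of the curves \eqref{eq:curves}. Every bifurcation branch is tangent to
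$\R\{\bv\otimes\bc_Q\}$ for some $Q\in\mathcal Q$.

\noindent D. \textbf{Genericity.} Suppose $\sigma_1,\sigma_2\neq0$. Among the
weights $(\alpha,\beta,\Gamma,\Delta)$ that satisfy the hypotheses above, those
with $\kappa\neq0$ form an open dense set whose complement has measure zero.
The same holds if $\Gamma$ and $\Delta$ are required to vanish off the edges of
a fixed directed graph.
\end{theorem}

\begin{remark}[Axial Vectors]
The vector $\bc_Q$ spans the subspace of $\one^\perp$ fixed by the permutations
that preserve $Q$. These are the vectors $\bv_{ax}$ of
\cite[Remark~IV.1]{BFL}. Part~C says more than tangency: near the bifurcation,
every agent's opinion is exactly a multiple of the same $\bc_Q$.
\end{remark}

\begin{remark}[Direction of Branching]
The proof gives $d/u_Q=\Lambda((1-\theta_Q)\by_Q,-\theta_Q\by_Q)$. By
Lemma~\ref{lem:chord}.B,
\[
u_Q'(0)=\frac{u^*\kappa}{\mu^*}\Big(\theta_Q-\frac12\Big).
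\]
So the curve crosses $u=u^*$ when $\kappa\neq0$ and $\theta_Q\neq\frac12$. If
$\theta_Q=\frac12$ and $S_1,S_2$ are $C^3$, then
$K(\by/2,-\by/2)-M=\frac1{24}D^3g(0)[\by,\by,\,\cdot\,]+o(\|\by\|^2)$, and
\eqref{eq:Lambda} gives
\[
u_Q(s)=u^*-\frac{u^*s^2}{24\mu^*}\,\bw^\top D^3g(0)[\bv,\bv,\bv]+o(s^2).
\]
\end{remark}

\subsection{The Role of Genericity}

Part~C can fail when $\kappa=0$, even if $\sigma_1,\sigma_2\neq0$.

\begin{example}[A Three-valued Branch]
Under the hypotheses of part~B, let $S_1=S_2$, $\beta=-\alpha$, and
$\Delta=-\Gamma$. Then $g$ is odd and $\kappa=0$. Part~B with two options gives
a curve of solutions $\bx=\by_Q(s)/2$ of $g(\bx)=\mu\bx$. With three options,
the columns $(\bx,-\bx,0)$ satisfy \eqref{eq:equil}. They form a branch tangent
to $\R\{\bv\otimes(1,-1,0)\}$, as part~B allows, and it lies on none of the
curves \eqref{eq:curves}.
\end{example}

\begin{remark}[Homogeneous Weights]
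Part~D lets the weights vary edge by edge, as \cite[Theorem~IV.1]{BFL} does.
Consider instead the subfamily $\Gamma=\gamma A$, $\Delta=\delta A$, with a
fixed adjacency matrix $A$ and $\gamma\neq\delta$. Then $A\bv=\rho\bv$ for some
$\rho$, and
\[
\kappa=\big(\sigma_1(\alpha+\gamma\rho)^2-\sigma_2(\beta+\delta\rho)^2\big)
\sum_iw_iv_i^2 .
\]
For cooperative agents ($\gamma>\delta$) on a strongly connected graph, $\bv$
and $\bw$ can be taken positive. Then $\kappa\neq0$ for generic gains if
$\sigma_1,\sigma_2\neq0$. For competitive agents the last sum can vanish, as it
does when $\bv=\bw=(1,-1)/\sqrt2$. Parts A and B still apply in that case, but
for $\No\geq3$ we do not claim the conclusion of part~C.
\end{remark}

\section{Final Remarks}\label{sec:final}

At a simple leading eigenvalue, the bifurcation of \eqref{eq:model} is governed
by one eigenvalue problem on the agent space, whatever the number of options.
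The eigenvector gives the branches. When $\kappa\neq0$, the eigenvalue is
monotone along chords, and this excludes a third column value.

The proofs of parts A--C use only the form \eqref{eq:columns} with a $C^2$ map
$g$. They therefore also cover the variant in \cite{BFL} that saturates each
neighbor's opinion separately, with $\kappa=\bw^\top D^2g(0)[\bv,\bv]$ computed
from the new $g$. The mean-field form \eqref{eq:columns} is what makes the
argument short. The theory in \cite{FR} treats generic equivariant families
without this form and also determines the stability of the branches, which we
have not addressed.

\appendix[Proof of Theorem~\ref{thm:main}]

\subsection{Threshold}

On $V$ we have $\sum_lM\bx_l=0$. So by \eqref{eq:columns}, $J$ multiplies each
column by $-d\Id+uM$. The first $\No-1$ columns are coordinates on $V$, so $J$
is a direct sum of copies of this matrix. As $M=(\alpha-\beta)\Id+\Gamma-\Delta$,
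the largest real part of an eigenvalue of $J$ is $-d+u\mu^*$. Part~A follows by
linearized stability \cite[Chapter~4]{Khalil}.

\subsection{Bifurcation}

At $u=u^*$, a state is in $\ker J$ exactly when all its columns are multiples
of $\bv$. Thus $\ker J=\R\{\bv\}\otimes\one^\perp$. Along a bifurcation branch,
$0=J|_{u=u^*}\Zz+o(\|\Zz\|)$, so any tangent line lies in this kernel.

Fix $Q\in\mathcal Q$. The columns of $\by\otimes\bc_Q$ take the values
$(1-\theta_Q)\by$ and $-\theta_Q\by$, whose difference is $\by$. Let
$\Lambda_Q(\by)$ and $\br_Q(\by)$ be the values of $\Lambda$ and $\br$ at this
pair. By \eqref{eq:equil} and Lemma~\ref{lem:chord}.A, for small $\by\neq0$ and
$\mu$ near $\mu^*$, the state $\by\otimes\bc_Q$ is an equilibrium if and only if
\[
\mu=\Lambda_Q(\by)\quad\text{and}\quad\by=s\,\br_Q(\by)\ \text{ for some }s.
\]
Necessarily $s=\bw^\top\by$, so $s$ is small. At $(\by,s)=(0,0)$, the map
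$\by-s\,\br_Q(\by)$ vanishes and its derivative in $\by$ is the identity. The
implicit function theorem gives a unique small solution $\by_Q(s)$. It is
$C^1$, and $\by_Q(s)=s\bv+o(s)$ because $\br_Q(0)=\bv$. Setting
$u_Q(s)=d/\Lambda_Q(\by_Q(s))$ proves part~B.

By uniqueness, this curve contains every equilibrium near $(0,u^*)$ of the form
$\by\otimes\bc_Q$ with $\by\neq0$.

\subsection{All Branches}

We claim that an equilibrium near $(0,u^*)$ has at most two distinct columns.
This is clear for $\No=2$, so let $\kappa\neq0$. Write $D_2\Lambda$ for the
derivative in the second argument. By Lemma~\ref{lem:chord}.B,
$D_2\Lambda(0,0)\bv=\kappa/2$. By continuity we may shrink $U$ so that
\begin{equation}\label{eq:nonzero}
D_2\Lambda(\bx,\bp)\,\br(\bx',\bx'')\neq0
\quad\text{for all }\bx,\bp,\bx',\bx''\in U .
\end{equation}
Suppose an equilibrium with $|\mu-\mu^*|<\varepsilon$ has three distinct columns
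$\bx,\bx',\bx''\in U$. Applying Lemma~\ref{lem:chord}.A to the three pairs gives
\[
\Lambda(\bx,\bx')=\mu=\Lambda(\bx,\bx''),\qquad
\bx'-\bx''\in\R\{\br(\bx',\bx'')\}.
\]
Rolle's theorem for $\Lambda(\bx,\cdot)$ on the segment from $\bx'$ to $\bx''$
now contradicts \eqref{eq:nonzero}. This proves the claim.

The columns sum to zero, so if $\Zz\neq0$ they take exactly two values. Let
$Q=\{j:\bx_j=\bx_1\}$, and let $\by$ be $\bx_1$ minus the other value. The zero
sum forces $\Zz=\by\otimes\bc_Q$. Hence $(\Zz,u)$ lies on the curve for $Q$.
It lies on no other, because the subspaces $\R^\Na\otimes\bc_Q$ meet pairwise
only at $0$.

These subspaces are closed and finite in number. By connectedness, a
bifurcation branch stays in one of them for all small $\tau>0$. It therefore
follows one curve \eqref{eq:curves} and is tangent to $\R\{\bv\otimes\bc_Q\}$.
This proves part~C.

\subsection{Genericity}

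Fix the graph; the unrestricted case is the complete graph. Since $\lambda$ is
simple and strictly leading, the admissible weights form an open set on which
$|\kappa|$ is continuous. So $\kappa\neq0$ is an open condition.

Now fix $M$, and with it $\mu^*$, $\bv$, and $\bw$. Then \eqref{eq:kappa} is a
polynomial in the remaining free weights $(\beta,\Delta)$. It suffices to show
that this polynomial is not constant. Its zero set is then null, and Fubini's
theorem gives measure zero and hence density.

Since $\bw^\top\bv=1$, some $i$ has $w_iv_i\neq0$. If $\Na=1$, take $k=i$. If
$\Na\geq2$, then $\lambda>0$ because $\Gamma-\Delta$ has zero trace. So
$\sum_{k\neq i}(\gamma_{ik}-\delta_{ik})v_k=\lambda v_i\neq0$, and we can take
an edge $(i,k)$ with $v_k\neq0$.

Add $t$ to the $(i,k)$ entry of both $A_1$ and $A_2$. This preserves $M$ and
the graph, and it changes $\kappa$ by
\[
w_i(\sigma_1-\sigma_2)v_k^2\,t^2
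+2w_iv_k\big(\sigma_1(A_1\bv)_i-\sigma_2(A_2\bv)_i\big)\,t .
\]
If $\sigma_1\neq\sigma_2$, the coefficient of $t^2$ is nonzero. If
$\sigma_1=\sigma_2$, the coefficient of $t$ is
$2\sigma_1\mu^*w_iv_iv_k\neq0$. This proves part~D. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BFL}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Nonlinear opinion dynamics with
tunable sensitivity,'' arXiv:2009.04332, 2020.

\bibitem{Cicogna}
G.~Cicogna, ``Symmetry breakdown from bifurcation,'' \emph{Lett. Nuovo
Cimento}, vol.~31, pp.~600--602, 1981.

\bibitem{Vanderbauwhede}
A.~Vanderbauwhede, \emph{Local Bifurcation and Symmetry}. Pitman, 1982.

\bibitem{GS}
M.~Golubitsky and I.~Stewart, \emph{The Symmetry Perspective}. Birkh\"auser,
2002.

\bibitem{FR}
M.~J. Field and R.~W. Richardson, ``Symmetry breaking and branching patterns in
equivariant bifurcation theory II,'' \emph{Arch. Rational Mech. Anal.},
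vol.~120, pp.~147--190, 1992.

\bibitem{AF}
Y.~Arjevani and M.~Field, ``Equivariant bifurcation, quadratic equivariants,
and symmetry breaking for the standard representation of $S_n$,''
arXiv:2107.02422, 2021.

\bibitem{FGSBL}
A.~Franci, M.~Golubitsky, I.~Stewart, A.~Bizyaeva, and N.~E. Leonard,
``Breaking indecision in multi-agent, multi-option dynamics,''
arXiv:2206.14893, 2022.

\bibitem{BFL2}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Multi-topic belief formation
through bifurcations over signed social networks,'' arXiv:2308.02755, 2023.

\bibitem{TB}
V.~Thota and A.~Bizyaeva, ``Constraint-induced redistribution of social
influence in nonlinear opinion dynamics,'' arXiv:2604.05140, 2026.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer,
1976.

\bibitem{CR}
M.~G. Crandall and P.~H. Rabinowitz, ``Bifurcation from simple eigenvalues,''
\emph{J. Funct. Anal.}, vol.~8, pp.~321--340, 1971.

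\bibitem{FHKK}
B.~Fiedler, S.~W. Haugland, F.~P. Kemeth, and K.~Krischer, ``Global
heteroclinic rebel dynamics among large 2-clusters in permutation equivariant
systems,'' arXiv:2008.06944, 2020.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
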